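# Truncation-free $L^p$ Consistency of the Nearest Neighbor Kernel Density Estimator in Left-truncated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearest neighbor kernel density estimator with Lynden-Bell weights is known to have an asymptotic variance that does not involve the truncation law. We ask when its consistency on the whole line is also truncation-free, that is, valid under every continuous truncation law that leaves the density $f$ identifiable. Let the kernel be a bounded, compactly supported density, unimodal about zero, and let $f\in L^p$ with $1<p<\infty$. Suppose that the number of neighbors $k=o(n)$ grows at least like a power of $n$. We prove that $L^p$ consistency in probability is truncation-free if and only if the Riemann–Liouville integral of order $1/p$ of $f$ tends to zero at the left endpoint of the support. The power growth cannot be relaxed, but a Dini condition, satisfied by all bounded densities, suffices however slowly $k\to\infty$. In contrast, there is no density for which uniform consistency or almost sure $L^p$ consistency is truncation-free. When $k/\log n\to\infty$, a simple change of the weights restores both properties, the first for uniformly continuous densities.

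**Keywords:** Fractional integral; Left-truncation; $L^p$ consistency; Lynden-Bell estimator; Nearest neighbor.

## Introduction

Let $Y$ and $T$ be independent, with distribution functions (d.f.) $F$ and $G$, and let $F$ have a density $f$. Under random left-truncation, a copy of $(Y,T)$ enters the sample only if $Y\ge T$, an event of probability $\beta=\int G\,dF$. We write $(Y_i,T_i)$, $i\ge1$, for the recorded pairs. They are i.i.d., and all probability statements refer to them. The same letter denotes a d.f. and its measure, and $\bar F=1-F$.

Let $a_F$ and $b_F$ be the endpoints, possibly infinite, of the support of $F$, and likewise for $G$. The natural class of truncation laws is
$$\mathcal G_F=\{G:\ G\text{ is a continuous d.f.},\ a_G\le a_F,\ b_G\le b_F\},$$
since these are the identifiability conditions of Woodroofe [17]. A recorded $Y_i$ has d.f. $F^*$ with density $f^*$, where
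$$f^*=\beta^{-1}Gf,\qquad C(x):=P(T_i\le x\le Y_i)=\beta^{-1}G(x)\bar F(x).\tag{1}$$
Put $C_n(x)=n^{-1}\sum_{i\le n}I(T_i\le x\le Y_i)$, and let $r_i=nC_n(Y_i)$ be the number at risk at $Y_i$. The estimator of Lynden-Bell [9] and its jump at $Y_i$ are
$$F_n(y)=1-\prod_{Y_i\le y}\Big(1-\frac1{r_i}\Big),\qquad w_i=\frac{\bar F_n(Y_i-)}{r_i}.\tag{2}$$
Chen, Chao and Lo [3] proved that for continuous $F$ and every $G\in\mathcal G_F$,
$$\sup_y|F_n(y)-F(y)|\to0\quad a.s.\tag{3}$$
Their formulation for positive variables extends to the line by an increasing transformation. He and Yang [7] obtained the strong law for integrals with respect to $F_n$. Stute and Wang [16] obtained the central limit theorem under $\int dF/G<\infty$ and a moment condition.

Nearest neighbor density estimation goes back to Loftsgaarden and Quesenberry [8]. For complete data and uniformly continuous $f$, Devroye and Wagner [5] proved strong uniform consistency on the whole space when $k/n\to0$ and $k/\log n\to\infty$. Moore and Yackel [11] showed how consistency theorems pass from deterministic to nearest neighbor bandwidths. Biau and Devroye [2] give an account of the complete-data theory, and Zhao and Lai [19] give rates in $L^p$. Censored data were treated by Mielniczuk [10]. For deterministic bandwidths under truncation, see Gijbels and Wang [6].

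Zamini, Fakoor and Sarmad [18] introduced the estimator
$$f_n(y)=\frac1{R_n(y)}\sum_{i=1}^n w_i\,K\Big(\frac{y-Y_i}{R_n(y)}\Big),\tag{4}$$
where $R_n(y)$ is the distance from $y$ to its $k$th nearest neighbor among $Y_1,\dots,Y_n$. Assuming $a_G<a_F$, they proved strong uniform consistency on compact interior intervals where $f$ is continuous and positive. They also found the asymptotic variance $2f^2(y)\int K^2$, which is free of $G$.

In this article we ask whether global consistency is free of $G$ as well. We call $f_n$ **truncation-free $L^p$ consistent** if $\|f_n-f\|_p\to0$ in probability for each $G\in\mathcal G_F$, the norm being taken over $\mathbb R$. Neither $a_G<a_F$ nor $\int dF/G<\infty$ is assumed. We take $p>1$, because $f_n$ is not integrable even for the uniform kernel. To our knowledge this question has not been considered before. The transfer principle of [11] cannot answer it, since the corresponding statement for deterministic bandwidths turns out to be false for every density.

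### Assumptions

**A1:** $F$ has a density $f$.

**A2:** $K$ is a bounded probability density vanishing outside $[-1,1]$, and $K(tu)\ge K(u)$ for $0\le t\le1$.

**A3:** The integers $k=k(n)$ satisfy $2\le k\le n$, $k\to\infty$ and $k/n\to0$.

**A4:** $\liminf_{n\to\infty}\log k(n)/\log n>0$.

**A5:** $k(n)/\log n\to\infty$.

The next section states the results, which are then applied to some specific densities. All proofs are collected in the Appendix.

## Results

Throughout, $\alpha=1-1/p$, with $\alpha=1$ for $p=\infty$.

### 1.1. Consistency in probability

For $c>a_F$, let $F_c$ be the restriction of the measure $F$ to $(-\infty,c]$, let $f_c$ be its density, and put
$$\omega_c(s)=\sup_xF_c([x,x+s]).$$

**Theorem 1.** *Assume **A1–A3**, and let $f\in L^p$ with $1<p<\infty$. If*
$$D_c:=\int_0^\infty\frac{\omega_c(s)}{s^{1+\alpha}}\,ds<\infty\quad\text{for some }c>a_F,\tag{5}$$
*then $f_n$ is truncation-free $L^p$ consistent.*

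*Proof.* Given in the Appendix.

Up to a constant factor, the Riemann–Liouville integral of order $1/p$ of $f$ is
$$J(b)=\int_{-\infty}^b(b-x)^{1/p-1}f(x)\,dx.$$
The main result shows that this function decides the question whenever $k$ grows like a power of $n$.

**Theorem 2.** *Assume **A1–A3**, let $1<p<\infty$, and consider the condition*
$$\lim_{b\downarrow a_F}J(b)=0.\tag{6}$$

*(a) If $f\in L^p$ and $f_n$ is truncation-free $L^p$ consistent, then (6) holds.*

*(b) Conversely, under **A4**, if $f\in L^p$ and (6) holds, then $f_n$ is truncation-free $L^p$ consistent.*

*(c) If **A4** fails, there is a density $f\in L^p$ satisfying (6) for which $f_n$ is not truncation-free $L^p$ consistent.*

*Proof.* Given in the Appendix.

**Remark 1.** We have $J(b)=\alpha\int_0^\infty F([b-s,b])s^{-1-\alpha}ds$. Thus (5) differs from (6) by taking a supremum over locations inside the integral. Part (c) shows that this difference matters when $k$ grows slowly.

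Let $f^\downarrow$ be the decreasing rearrangement of $f$. The Lorentz space $L^{p,r}$ is defined by $\int_0^\infty(t^{1/p}f^\downarrow(t))^r\,dt/t<\infty$. These spaces increase with $r$, and $L^{p,p}=L^p$; see [1].

**Corollary 1.** *Under **A1–A3**, $f_n$ is truncation-free $L^p$ consistent for every $f\in L^{p,1}$, $1<p<\infty$. This includes every density in $L^q$ for some $q\in(p,\infty]$.*

Indeed, $\omega_c(s)\le\int_0^sf^\downarrow$ gives $D_c\le\alpha^{-1}\int_0^\infty t^{-\alpha}f^\downarrow(t)\,dt$. The space $L^{p,1}$ is the classical borderline for boundedness of fractional integrals (O'Neil [12]). Example 2 below shows that no $L^{p,r}$ with $r>1$ can replace it here.

### 1.2. Properties that are never truncation-free

**Theorem 3.** *Under **A1–A3**, the following statements hold for every density $f$.*

*(a) For some $G\in\mathcal G_F$, the sequence $\|f_n\|_\infty$ is not bounded in probability.*

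*(b) For each $1<p<\infty$ there is $G\in\mathcal G_F$ such that $\limsup_n\|f_n\|_p=\infty$ a.s.*

*(c) Let $\hat f_n$ be (4) with $R_n(y)$ replaced by a deterministic bandwidth $h_n\to0$. There is $G\in\mathcal G_F$ such that, for every $1<p\le\infty$, the sequence $\|\hat f_n\|_p$ is not bounded in probability.*

*Proof.* Given in the Appendix.

**Remark 2.** The laws constructed for Theorems 2 and 3 are absolutely continuous and have $a_G=a_F$. They depend on the smoothing sequence, and we do not claim that they satisfy $\int dF/G<\infty$. The mechanism is that a steep rise of $G$ places many lightly weighted observations just to the right of a heavily weighted one. The light observations shrink the window, and the heavy one produces a spike.

### 1.3. Strong consistency of a modified estimator

Remark 2 suggests giving all the neighbors of $y$ the same weight. Let $w^-(y)$ be the smallest $w_i$ with $|Y_i-y|\le R_n(y)$, and put
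$$\check f_n(y)=\frac{w^-(y)}{R_n(y)}\sum_{i=1}^nK\Big(\frac{y-Y_i}{R_n(y)}\Big).\tag{7}$$

**Theorem 4.** *Assume **A1–A3** and **A5**, and let $G\in\mathcal G_F$ be arbitrary. If $f\in L^p$ with $1<p<\infty$, then $\|\check f_n-f\|_p\to0$ a.s. If $f$ is uniformly continuous on $\mathbb R$, then $\sup_{y\in\mathbb R}|\check f_n(y)-f(y)|\to0$ a.s.*

*Proof.* Given in the Appendix.

**Remark 3.** Under the hypotheses of Lemma 2 of [18], relation (19) of that paper gives
$$\check f_n(y)-f_n(y)=O\big(\log n\sqrt{\log\log n/n}+k/n\big)\quad a.s.$$
This is $o(k^{-1/2})$ if $k=o(n^{2/3})$. In that range, the normal limit with truncation-free variance passes from $f_n$ to $\check f_n$.

## Application

### 1. Standard lifetime models

**Example 1.** Let $Y$ be exponential and let $T$ be uniform on $[0,1]$. Then $a_G=a_F$ and $\int dF/G=\infty$, but Corollary 1 gives $L^p$ consistency for all $1<p<\infty$.

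The Weibull density with shape $1/2$, used in the simulations of [18], is unbounded and belongs to $L^p$ exactly when $p<2$. Corollary 1 gives truncation-free consistency in the whole range $1<p<2$.

### 2. The direction of a singularity

**Example 2.** Let $q(s)=s^{-1/p}/\log(1/s)$. For $2^{-m-1}<x<2^{-m}$, $m\ge1$, put
$$f^{(1)}(x)=\zeta\,2^{-m}q(2^{-m}-x),\qquad f^{(2)}(x)=\zeta\,2^{-m}q(x-2^{-m-1}),$$
where $\zeta$ is the common normalizing constant. These densities are rearrangements of each other. They belong to $L^{p,r}$ for all $r>1$, because $qI_{(0,1/4)}$ does and these spaces are normable.

For $f^{(1)}$ we have $J(2^{-m})=\infty$ for every $m$. For $f^{(2)}$, the bound $q(s)\le s^{-1/p}$ on $(0,1/4)$ and the identity
$$\int_0^ts^{-1/p}(t-s)^{-\alpha}ds=\frac{\pi}{\sin(\pi/p)}$$
give $J(b)=O(b)$. Under **A4**, the estimator is therefore truncation-free $L^p$ consistent for $f^{(2)}$ but not for $f^{(1)}$. In particular, no condition on the distribution of the values of $f$ can be equivalent to (6).

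## Conclusion

When the number of neighbors grows like a power of $n$, a fractional integral characterizes the densities in $L^p$ for which consistency of (4) is truncation-free. For slower growth we have the necessary condition (6) and the sufficient condition (5), and an exact characterization remains open. For bounded densities and $1<p<\infty$, nearest neighbor bandwidths are $L^p$ consistent under all truncation laws in $\mathcal G_F$, which no deterministic bandwidth tending to zero achieves. For almost sure or uniform convergence under all these laws, (4) can be replaced by (7).

## Appendix

We write $R=R_n(y)$ and $W=[y-R,y+R]$. Let $N$ be the counting measure of $Y_1,\dots,Y_n$. Almost surely $k\le N(W)\le k+1$ for all $y$. Put
$$\lambda=nG/\beta,\qquad \nu=nF^*,\qquad\text{so that}\qquad d\nu=\lambda\,dF,\quad nC=\lambda\bar F.\tag{8}$$
The function $\lambda$ is continuous and nondecreasing. The sign $\lesssim$ hides constants depending only on $p$ and $K$.

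Let $\mathcal Mg(y)=\sup_{r>0}(2r)^{-1}\int_{y-r}^{y+r}|g|$. For $1<p<\infty$ we use the Hardy–Littlewood inequality $\|\mathcal Mg\|_p\lesssim\|g\|_p$ (see [14]) and the elementary bound
$$\big\|1/\max(|\cdot-b|,s/2)\big\|_p\lesssim s^{-\alpha}.\tag{9}$$

The first three lemmas are versions of standard facts. For Lemma 1 compare [15, 16], and for Lemma 2 compare [2].

**Lemma 1.** *Let $G\in\mathcal G_F$.*

*(a) If $Y_i<Y_j$, then $w_i\ge w_j$.*

*(b) If $F(c)\le1/2$, then with probability at least $1-14F(c)$,*
$$\frac1{2+4\lambda(Y_i)}\le w_i\le\frac4{\lambda(Y_i)}\quad\text{for all }Y_i\le c.$$

*(c) If $a_F<c<d<b_F$, then $\max_{c<Y_i\le d}|w_i\lambda(Y_i)-1|\to0$ a.s.*

*(d) There is $c_0=c_0(F,G)$ such that, a.s. for large $n$, $nw_i\le c_0$ whenever $F(Y_i)\ge1/2$.*

*Proof.* (a) If $Y_j$ is the next observation after $Y_i$, then $w_j=w_i(r_i-1)/r_j$. Every other individual at risk at $Y_i$ is still at risk at $Y_j$, so $r_j\ge r_i-1$.

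(b) Given $Y_i=x$, the variable $r_i-1$ is $\mathrm{Bin}(n-1,C(x))$. Put $m=nC(x)$. Comparison with $\mathrm{Bin}(n,C(x))$ and Chebyshev's inequality give conditional probabilities at most $4/m$ for $\{r_i<m/2\}$ and at most $1/m$ for $\{r_i>1+2m\}$. The conditional mean of $1/r_i$ is $(1-(1-C(x))^n)/m\le1/m$. Moreover,
$$\int_{-\infty}^c\frac{d\nu}{nC}=\int_{-\infty}^c\frac{dF}{\bar F}\le2F(c).$$
Hence, outside an event of probability at most $(8+2+4)F(c)$, we have $\lambda(Y_i)/4\le r_i\le1+2\lambda(Y_i)$ for all $Y_i\le c$, and $\sum_{Y_i\le c}1/r_i\le1/2$. The last inequality gives $\bar F_n(c)\ge1/2$. Now use (2).

(c) We have $w_i\lambda(Y_i)=\{\bar F_n(Y_i-)/\bar F(Y_i)\}\{C(Y_i)/C_n(Y_i)\}$. Apply (3) and the Glivenko–Cantelli theorem.

(d) Apply (c) with $F(c)=1/4$ and $F(d)=1/3$, and then (a). ∎

For fixed $y$, the variable $F^*(W)$ is the $k$th of $n$ uniform order statistics. Hence $Z=Z(y):=k/\nu(W)$ tends to 1 in probability, and for positive integers $s\le k/2$,
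$$EZ^s=\Big(\frac kn\Big)^s\prod_{j=1}^s\frac{n+1-j}{k-j}\le2^s.\tag{10}$$

**Lemma 2.** *Assume **A1–A3** and $f\in L^p$, $1<p<\infty$. For a bounded Borel function $\psi$, let*
$$\tilde f_n^{\psi}(y)=\frac1{nR}\sum_{i=1}^n\psi(Y_i)K\Big(\frac{y-Y_i}R\Big).$$
*Then $E\|\tilde f_n^\psi-\psi f^*\|_p^p\to0$.*

*Proof.* We may assume $|\psi|\le1$. Then
$$|\tilde f_n^\psi(y)|\lesssim ZF^*(W)/R\le2Z\,\mathcal Mf^*(y).\tag{11}$$
Let $y$ be a Lebesgue point of $f^*$ and $\psi f^*$. The limits below are in probability, and $F^*(W)\to0$.

If $f^*(y)=0$, then $F^*(W)/R\to0$, as one sees by separating small and large $R$. So $\tilde f_n^\psi(y)\to0$.

If $f^*(y)>0$, then $R\to0$ and $k/(nR)\to2f^*(y)$. Given $R$, the $k-1$ observations interior to $W$ form a sample from $F^*$ conditioned on $W$. The average of $\psi(Y_i)K((y-Y_i)/R)$ over them has conditional variance $O(1/k)$ and conditional mean tending to $\psi(y)/2$.

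In both cases $\tilde f_n^\psi(y)\to\psi(y)f^*(y)$. By (10) and (11), $E|\tilde f_n^\psi(y)-\psi(y)f^*(y)|^p$ tends to zero and, for large $n$, is $\lesssim(\mathcal Mf^*(y))^p$. Dominated convergence completes the proof. ∎

**Lemma 3.** *(a) For any nested family $\mathcal I$ of intervals and $x\ge0$,*
$$P\Big\{\sup_{I\in\mathcal I}(N(I)-2\nu(I))>x\Big\}\le9\cdot2^{-x}.$$

*(b) Let $L=4+4\log_2n$. With probability at least $1-n^{-2}$, $N(I)\le2\nu(I)+L$ for all intervals $I$.*

*(c) Under **A5**, $\sup\{|N(I)-\nu(I)|:I\text{ an interval},\ \nu(I)\le2k\}=o(k)$ a.s.*

*Proof.* We use $E2^{N(I)}\le e^{\nu(I)}$.

(a) Let $I_l$ be the union of the members of $\mathcal I$ with $\nu$-mass at most $l$. The event implies $N(I_l)>2(l-1)+x$ for some $l\ge1$. Its probability is therefore at most $\sum_{l\ge1}e^l2^{2-2l-x}\le9\cdot2^{-x}$.

(b) Divide the line into $n$ cells of $\nu$-mass one. Each interval lies between two unions of consecutive cells whose masses differ by at most 2. There are at most $n^2$ nonempty such unions $I'$, and each satisfies $P\{N(I')>2\nu(I')+L-4\}\le n^{-4}$.

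(c) For the unions with $\nu(I')\le2k+2$, Bernstein's inequality gives $P\{|N(I')-\nu(I')|>\varepsilon k\}\le2e^{-c_\varepsilon k}$ with $c_\varepsilon>0$. Apply the Borel–Cantelli lemma. ∎

The next lemma reduces consistency to a bound near the left endpoint. Define
$$\mu=\sum_{Y_i\le c}\frac{\delta_{Y_i}}{\lambda(Y_i)},\qquad\phi_{n,c}(y)=\frac{\mu(W)}R.$$
By (8), the mean measure of $\mu$ is $F_c$.

**Lemma 4.** *Assume **A1–A3**, $f\in L^p$ with $1<p<\infty$, and $G\in\mathcal G_F$. If*
$$\lim_{c\downarrow a_F}\limsup_{n\to\infty}P(\|\phi_{n,c}\|_p>t)=0\quad\text{for all }t>0,\tag{12}$$
*then $\|f_n-f\|_p\to0$ in probability.*

*Proof.* Take $0<F(c)<1/2<F(d)<1$, and split the sum (4) according to $Y_i\le c$, $c<Y_i\le d$ and $Y_i>d$. Lemma 1 controls each part:

- The first is at most $4\|K\|_\infty\phi_{n,c}$, outside an event of probability at most $14F(c)$.
- The second lies between $(1\pm o_P(1))\tilde f_n^\psi$, uniformly in $y$, with $\psi=\beta I_{(c,d]}/G$.
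- The third is eventually at most $c_0\tilde f_n^{\psi'}$, with $\psi'=I_{(d,\infty)}$.

By Lemma 2, outside the exceptional event,
$$\|f_n-f\|_p\le4\|K\|_\infty\|\phi_{n,c}\|_p+\|fI_{\mathbb R\setminus(c,d]}\|_p+c_0\|f^*I_{(d,\infty)}\|_p+o_P(1).$$
Let $n\to\infty$, and then $c\downarrow a_F$ and $d\uparrow b_F$. ∎

For the negative results we need the size of a single spike. By **A2**, $K$ is bounded away from zero on $[0,\tau]$ or on $[-\tau,0]$ for some $\tau\in(0,1]$. Put $r=R_n(Y_i)$. Since $R_n$ is 1-Lipschitz, $r/2\le R_n(y)\le3r/2$ when $|y-Y_i|\le\tau r/2$. Thus $f_n\gtrsim w_i/r$ on an interval of length $\tau r/2$ adjacent to $Y_i$. Consequently, for $1<p\le\infty$ and some $\kappa=\kappa(K,p)>0$,
$$\|f_nI_{(-\infty,\,Y_i+r/2]}\|_p\ge\kappa\,w_i\,r^{-\alpha}.\tag{13}$$

**Lemma 5.** *Assume **A1–A3** and $1<p\le\infty$. Let $b_1>u_1>b_2>u_2>\cdots$ decrease to $a_F$, with $F(b_1)\le1/2$ and $F(u_m)<F(b_m)$. Let $0<A_m\le(b_m-u_m)^{-\alpha}$, and put*
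$$\eta_m(x)=\frac1{A_m(b_m-x)^\alpha},\qquad\gamma_m=\min\Big(1,\ \frac12\int_{u_m}^{b_m}\eta_m\,dF\Big).$$
*There exist an absolutely continuous $G\in\mathcal G_F$, integers $n_m\uparrow\infty$, independent events $\mathcal A_m$ with $P(\mathcal A_m)\ge\gamma_m/16$, and events $\mathcal B_m$ with $P(\mathcal B_m)\ge1-2^{-m}$, such that*
$$\|f_{n_m}I_{(-\infty,b_m]}\|_p\ge\kappa A_m/6\quad\text{on }\mathcal A_m\cap\mathcal B_m.$$

*Proof.* Note that $\eta_m\ge1$ on $[u_m,b_m)$. Choose $b_{m+1}<u_m'<u_m<v_m<v_m'<b_m$ with
$$\int_{u_m}^{v_m}\eta_m\,dF=\gamma_m,\qquad F(v_m')<F(b_m),\qquad\eta_m(u_m)F([u_m',u_m])\le\frac{\gamma_m}{100}.$$
Set $n_0=0$ and $g_0=1$. Recursively choose $n_m>2n_{m-1}$ so large that
$$\frac{\eta_m(v_m)}{n_m}\le g_{m-1},\qquad\frac{2n_{m-1}\eta_m(v_m)}{n_m}\le2^{-m},\tag{14}$$
$$P\big\{\mathrm{Bin}\big(n_m-n_{m-1},\,g_{m-1}F([v_m',b_m])\big)<k(n_m)\big\}\le\gamma_m/16,\tag{15}$$
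and put $g_m=\gamma_m/(100n_m)$. Condition (15) holds for all large $n_m$ because $k/n\to0$.

Define $G=1$ on $[v_1',\infty)$, $G=\eta_m/n_m$ on $[u_m,v_m]$, and $G=g_m$ on $[v_{m+1}',u_m']$. Interpolate linearly in the gaps, and put $G=0$ on $(-\infty,a_F]$ if $a_F$ is finite. Then $G\in\mathcal G_F$ is absolutely continuous and $\beta\ge1/2$.

Call the pairs with $n_{m-1}<i\le n_m$ the $m$th batch, and let $X$ be the smallest $Y_i$ in it. Let $\mathcal A_m$ be the event that all of the following hold:

1. $X\in[u_m,v_m]$.
2. At most $6\eta_m(X)$ members of the batch are at risk at $X$.
3. At least $k(n_m)$ members of the batch have $Y_i\in[v_m',b_m]$.

These events depend on disjoint batches, so they are independent. We have $P(X<u_m)\le n_mF^*(u_m)\le\gamma_m/25$ and $P(X\le v_m)\ge1-e^{-\gamma_m/2}\ge\gamma_m/3$. So the first requirement has probability at least $\gamma_m/4$.

Since $G$ is nondecreasing, $1-F^*\ge\bar F$. Given $X=x\in[u_m,v_m]$, each other member of the batch is therefore at risk with probability
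$$C(x)/(1-F^*(x))\le G(x)/\beta\le2\eta_m(x)/n_m.$$
The number at risk has conditional mean at most $3\eta_m(x)$. Markov's inequality and (15) now give $P(\mathcal A_m)\ge\gamma_m/8-\gamma_m/16$.

Let $\mathcal B_m=\{T_i>v_m\text{ for all }i\le n_{m-1}\}$. As $P(T_i\le v_m)\le2G(v_m)$, (14) gives $P(\mathcal B_m)\ge1-2^{-m}$.

On $\mathcal A_m\cap\mathcal B_m$, the point $X$ is the minimum of all $n_m$ observations, and no earlier pair is at risk there. Its weight is therefore at least
$$1/(6\eta_m(X))=A_m(b_m-X)^\alpha/6.\tag{16}$$
Also $R_{n_m}(X)\le b_m-X$. Apply (13). ∎

**Proof of Theorem 1.** We verify (12). Since $\omega_c$ decreases to zero as $c\downarrow a_F$, dominated convergence gives $D_c\to0$.

*Step 1: a pointwise bound.* For $j\in\mathbb Z$, define the block
$$B_j=\{x\le c:2^j<\lambda(x)\le2^{j+1}\}.$$
Discard the empty blocks. Each remaining block is an interval containing its right endpoint $b_j$. Let $S_j$ be the distance from $b_j$ to the largest observation in $B_j$, with $S_j=\infty$ if there is none. Let $V_j$ be the smallest integer $l\ge1$ such that
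$$N(B_j\cap[u,b_j])\le2\nu(B_j\cap[u,b_j])+l\quad\text{for all }u.$$

Fix $y$. At most one block meets $W$ and has $b_j\notin W$. This block contains the right endpoint of $W$, so $W\subset(-\infty,c]$ and $\lambda\le2^{j+1}$ on $W$. Hence
$$\mu(W\cap B_j)\le2k\,2^{-j}=2Z\nu(W)2^{-j}\le4ZF_c(W).$$

A block with $b_j\in W$ contributes to $\mu(W)$ only if $[b_j-S_j,b_j]\subset W$. Call such an index $j$ active. For it,
$$\mu(W\cap B_j)\le2^{-j}N(W\cap B_j)\le4F(W\cap B_j)+2^{-j}V_j.$$
Let $Q=Q(y)$ be the maximum of $2^{-j}V_j^2$ over the active indices, or zero if there are none. Every active $j$ satisfies $2^{-j}\le Q$ and $2^{-j}V_j\le2^{-j/2}Q^{1/2}$. Summing a geometric series gives $\sum_{j\text{ active}}2^{-j}V_j\le4Q$. Therefore
$$\phi_{n,c}(y)\le8(1+Z(y))\,\mathcal Mf_c(y)+4Q(y)/R_n(y).\tag{17}$$

By (10), for large $n$ the $p$th power of the $L^p$ norm of the first term has expectation $\lesssim\|f_c\|_p^p$. For active $j$ we have $R\ge\max(|y-b_j|,S_j/2)$. So (9) yields
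$$\|Q/R_n\|_p^p\lesssim\sum_jX_j^p,\qquad X_j:=2^{-j}V_j^2S_j^{-\alpha}.\tag{18}$$

*Step 2: the tails of the $X_j$.* Suppose $S_j\le s$ and $V_j\ge l\ge2$. Then some $Y_i$ lies in $B_j\cap[b_j-s,b_j]$. Moreover, the count of the other $n-1$ observations exceeds $2\nu+l-2$ on some $B_j\cap[u,b_j]$. For fixed $i$ these two events are independent. Summing over $i$ and using Lemma 3(a),
$$P(S_j\le s,\ V_j\ge l)\le2^{j+1}\omega_c(s)\cdot9\cdot2^{2-l}=72\cdot2^{j-l}\omega_c(s).$$
For $l=1$ this holds by the union bound alone.

Fix $t>0$ and $l$, and put $s_j=(l^22^{-j}/t)^{1/\alpha}$. If $X_j>t$ and $V_j=l$, then $S_j\le s_j$. Also
$$\int_{s_j}^{s_{j-1}}\frac{\omega_c(s)}{s^{1+\alpha}}\,ds\ge\frac{\omega_c(s_j)s_j^{-\alpha}}{2\alpha}\ge\frac{t\,2^j\omega_c(s_j)}{2l^2}.$$
Summing first over $j$ and then over $l$, we obtain
$$\sum_jP(X_j>t)\le\sum_{l\ge1}144\,l^22^{-l}\,\frac{D_c}t\lesssim\frac{D_c}t.$$
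Since $p>1$, it follows that
$$P\Big(\sum_jX_j^p>t^p\Big)\le\sum_jE\min\Big(1,\frac{X_j^p}{t^p}\Big)=\int_0^1pu^{p-1}\sum_jP(X_j>ut)\,du\lesssim\frac{D_c}t.$$

Together with (17) and (18), this gives, for all large $n$,
$$P(\|\phi_{n,c}\|_p>t)\lesssim\|f_c\|_p^p/t^p+D_c/t.$$
The constant does not depend on $G$. Thus (12) holds, and Lemma 4 completes the proof. ∎

**Proof of Theorem 2.** (a) Suppose $\limsup_{b\downarrow a_F}J(b)>4\gamma$ for some $\gamma\in(0,1/2]$. We choose $b_m$ and $u_m$ recursively, decreasing to $a_F$. Take $b_m<u_{m-1}$ with $J(b_m)>4\gamma$ and $F(b_m)\le\gamma$. The region $x<b_m-1$ contributes at most $\gamma$ to $J(b_m)$. Hence there is $u_m>\max(a_F,b_m-1)$ with
$$\int_{u_m}^{b_m}(b_m-x)^{-\alpha}dF(x)\ge2\gamma.$$
Apply Lemma 5 with $A_m=1$. With probability at least $\gamma/16-2^{-m}$,
$$\|f_{n_m}-f\|_p\ge\kappa/6-\|fI_{(-\infty,b_m]}\|_p.$$
The last norm tends to zero, so consistency fails.

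(b) We again verify (12). For each integer $j\ge0$ for which $\lambda(x)=k^{j/2}$ has a solution $x<c$, select one solution. Let $\Pi$ consist of these points and $c$. Since $\lambda\le n/\beta$,
$$\#\Pi\le2+2\log(n/\beta)/\log k.$$
By **A4**, this is bounded uniformly in $n$ and $c$.

We need the following observation. Let $I\subset(-\infty,c]$ be an interval with $\inf_I\lambda>0$. If $N(I')\le A\nu(I')+B$ for all initial segments $I'$ of $I$, then
$$\mu(I)\le AF(I)+B/\inf_I\lambda.\tag{19}$$
To see this, apply the hypothesis to $I'=\{x\in I:1/\lambda(x)>t\}$ and integrate over $0<t<1/\inf_I\lambda$.

Work on the event of Lemma 3(b), with $n$ so large that $4L\le\sqrt k$.

*Windows missing $\Pi$.* If $W$ lies to the right of $c$, then $\mu(W)=0$. Otherwise $W=[u,z]$ with $z<c$. From $k\le N(W)\le2\nu(W)+L$ we get
$$k/4\le\nu(W)\le\lambda(z)F(W).$$
In particular $\lambda(z)>1$. No number $k^{j/2}$, $j\ge0$, lies strictly between $\lambda(u)$ and $\lambda(z)$, so $\lambda(z)\le\sqrt k\,\lambda(u)$. By (19),
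$$\mu(W)\le2F(W)+\frac L{\lambda(u)}\le\Big(2+\frac{4L}{\sqrt k}\Big)F(W)\le3F_c(W).$$

*Windows containing some $b\in\Pi$.* Put $\rho_b=\sup_{z>b}N((b,z])/\nu((b,z])$, with $0/0=0$. Daniels' theorem ([4]; see also [13]) states that the uniform empirical d.f. $\Gamma_n$ satisfies
$$P\Big\{\sup_{0<u\le1}\Gamma_n(u)/u\ge t\Big\}=1/t,\qquad t\ge1.$$
Applied to the variables $F^*(Y_i)-F^*(b)$ modulo 1, it gives $P(\rho_b>t)\le1/t$. By (19), $\mu(W\cap(b,c])\le\rho_bF_c(W)$. For $x\in W$ with $x<b$, we have $R\ge\max(|y-b|,(b-x)/2)$.

Almost surely no observation lies in $\Pi$. Combining the two cases,
$$\phi_{n,c}(y)\le2\Big(3+\max_{b\in\Pi}\rho_b\Big)\mathcal Mf_c(y)+\sum_{b\in\Pi}\int_{x<b}\frac{\mu(dx)}{\max(|y-b|,(b-x)/2)}.$$
Minkowski's inequality and (9) give
$$\|\phi_{n,c}\|_p\lesssim\Big(1+\max_{b\in\Pi}\rho_b\Big)\|f_c\|_p+\sum_{b\in\Pi}\int_{x<b}(b-x)^{-\alpha}\mu(dx).$$
The maximum is bounded in probability, uniformly in $n$ and $c$. The sum has expectation $\sum_{b\in\Pi}J(b)\le\#\Pi\cdot\sup_{b\le c}J(b)$. So (6) implies (12), and Lemma 4 applies.

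(c) Failure of **A4** implies $\liminf_nk(n)^s/n=0$ for every fixed $s$. At stage $m\ge1$, write $M=2^m$ and $\theta=8Mk(n_m)$, and consider the levels
$$8^m\theta^j/n_m,\qquad1\le j\le M+1.$$
Choose $n_m\uparrow\infty$ recursively so that all these levels are below one, and below half the smallest level of the preceding stage.

*The density.* Divide $(2^{-m},2^{1-m})$ into $M$ cells of length $4^{-m}$. At the center of the $j$th cell from the left, place an interval $I_j$ of length $\ell_j$, where $\ell_j^\alpha=8^{-m}\theta^{-j}$. Spread mass $\ell_j^\alpha/M$ uniformly on $I_j$. Stage $m$ has total mass at most $8^{-m}$. Spread the mass left over from all stages uniformly on $(1,2)$. Then $a_F=0$. Stage $m$ contributes $M^{1-p}$ to $\int f^p$, so $f\in L^p$.

For any $b$, a single $I_j$ contributes at most $M^{-1}\ell_j^{\alpha-1}\int_0^{\ell_j}s^{-\alpha}ds=p/M$ to $J(b)$. Since $\ell_j\le4^{-m}/2$, all but at most one of the intervals of stage $m$ are at distance at least $4^{-m-1}$ from $b$. Together these contribute at most $4^{m+1}8^{-m}$. Hence, for $b<1$,
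$$J(b)\le(p+4)\sum_{m:\,2^{-m}<b}2^{-m},$$
and (6) holds.

*The truncation law.* Let $G=8^m\theta^j/n_m$ on the left third of $I_j$, and $G=8^m\theta^{j+1}/n_m$ on its right third. Let $G=0$ on $(-\infty,0]$ and $G=1$ on $[1,\infty)$, and interpolate linearly. Then $G\in\mathcal G_F$ and $\beta\ge1/2$.

Take $n=n_m$. Each left third of stage $m$ has $\nu$-mass between $1/(3M)$ and $2/(3M)$, and each right third has $\nu$-mass at least $8k/3$. With probability at least $1-e^{-1/3}$, some $Y_i$ falls in the left third of some $I_j$. By Chebyshev's inequality, the expected number of such observations whose corresponding right third holds fewer than $k$ points is $O(1/k)$.

Now use Lemma 1(b) with $c=2^{1-m}$. With probability at least $1-e^{-1/3}-o(1)$, some such $Y_i$ satisfies
$$R_n(Y_i)\le\ell_j,\qquad w_i\ge1/(2+8\ell_j^{-\alpha})\ge\ell_j^\alpha/10.$$
Then (13) gives $\|f_{n_m}I_{(-\infty,c]}\|_p\ge\kappa/10$, while $\|f_c\|_p\to0$. So consistency fails. ∎

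**Proof of Theorem 3.** (a) Points where $F'$ exists and is positive occur arbitrarily close to $a_F$. At such a point $b$, we have $\int_u^b(b-x)^{-1}dF(x)=\infty$ for every $u<b$. Indeed, the integral over $(b-s,b)$ is at least $F([b-s,b])/s$, which does not tend to zero with $s$.

Apply Lemma 5 with $p=\infty$, such points $b_m$, $b_m-u_m\le1/m$ and $A_m=m$. Then $\gamma_m=1$ and
$$P(\|f_{n_m}\|_\infty\ge\kappa m/6)\ge1/16-2^{-m}.$$

(b) Choose disjoint compact intervals $H_l\subset(a_F,\infty)$ of positive mass, lying to the left of a median and descending to $a_F$. Cut $H_l$ into equal pieces of length $\ell$, with $l\ell^\alpha\le F(H_l)$. Keep the odd or the even pieces, whichever carry more mass, and discard those of mass zero.

List the retained pieces of all the $H_l$ from right to left as $[u_m,b_m]$, and put $A_m=l$ for the pieces of $H_l$. For these pieces,
$$\sum_m\int_{u_m}^{b_m}\eta_m\,dF\ge\frac{F(H_l)}{2l\ell^\alpha}\ge\frac12.$$
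Thus each $H_l$ contributes at least $1/4$ to $\sum_m\gamma_m$, and this series diverges. By Lemma 5 and the two Borel–Cantelli lemmas, $\mathcal A_m\cap\mathcal B_m$ occurs infinitely often a.s. Since $A_m\to\infty$, the assertion follows.

(c) In the construction for (a), each $n_m$ may be taken as large as we please. Require in addition that $h_{n_m}\le\exp(-m\eta_m(v_m))$. By (16), on $\mathcal A_m\cap\mathcal B_m$ some weight is at least $1/(6\eta_m(v_m))$. Hence, for every $1<p\le\infty$,
$$\|\hat f_{n_m}\|_p\ge\frac{\|K\|_p\,h_{n_m}^{-(1-1/p)}}{6\eta_m(v_m)}\ge\frac{(1-1/p)\,\|K\|_p\,m}6.\qquad∎$$

**Proof of Theorem 4.** The statements below hold a.s. for large $n$, simultaneously for all $y$. Let $z$ be the largest observation in $W$, and put $W'=W\cap(-\infty,z]$. By Lemma 1(a), $w^-(y)$ is the weight at $z$.

Both $W$ and $W'$ contain $k$ or $k+1$ observations. By Lemma 3(c), neither can contain an interval of $\nu$-mass $2k$. So both have $\nu$-mass $k+o(k)$, uniformly in $y$. Since $F$ is absolutely continuous with respect to $F^*$, we obtain
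$$\sup_yF(W)\to0,\qquad k/2\le\nu(W')\le\lambda(z)F(W).\tag{20}$$

By **A2**, the level sets of $K$ are intervals. Integrating Lemma 3(c) over the levels gives, uniformly in $y$,
$$\frac1{nR}\sum_{i=1}^nK\Big(\frac{y-Y_i}R\Big)=\frac1R\int K\Big(\frac{y-x}R\Big)f^*(x)\,dx+o(1)\frac{F^*(W)}R.\tag{21}$$

Next we bound $w^-(y)$. Condition on $Y_i$ and use Chernoff's inequality. The probability that some $i$ has both $nC(Y_i)\ge k/4$ and $r_i<nC(Y_i)/2$ is at most $ne^{-k/32}$, which is summable by **A5**.

If $F(z)\le1/2$, then $nC(z)\ge\lambda(z)/2\ge k/4$ by (20), and so $w^-(y)\le4/\lambda(z)$. If $F(z)>1/2$, Lemma 1(d) gives $w^-(y)\le c_0/n\le c_0/(\beta\lambda(z))$. In either case, (20) yields a constant $c_1=c_1(F,G,K)$ such that
$$\check f_n(y)\le c_1F(W)/R\le2c_1\mathcal Mf(y).\tag{22}$$

Let $y\notin\{a_F,b_F\}$ be a Lebesgue point of $f$, and hence of $f^*$. If $f(y)=0$, then (20) gives $F(W)/R\to0$, so $\check f_n(y)\to0$. If $f(y)>0$, then $a_F<y<b_F$ and $R\to0$. In this case (21) tends to $f^*(y)$, and $nw^-(y)\to\beta/G(y)$ by Lemma 1(c).

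Thus, almost surely, $\check f_n\to f$ almost everywhere. For $f\in L^p$, (22) and dominated convergence give the first assertion.

Finally, let $f$ be uniformly continuous and let $\varepsilon>0$. The set $\{f\ge\varepsilon\}$ is a compact subset of $(a_F,b_F)$, and $R\to0$ uniformly on it by (20). Hence (21) and Lemma 1(c) give uniform convergence there.

On $\{f<\varepsilon\}$, uniform continuity gives $F(W)/R\le4\varepsilon$ when $R$ is below a fixed threshold. Above that threshold, $F(W)/R\to0$ uniformly by (20). By (22),
$$\limsup_n\sup_y|\check f_n(y)-f(y)|\le(4c_1+1)\varepsilon.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎
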